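\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question*}{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\mathrm{supp}}

\title{Adversarial Laws of Large Numbers under Deletions\\ and\\ Dynamic Spectral Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a population controlled by an adversary who sees the sample and may both insert and delete items. Without deletions, Alon, Ben-Eliezer, Dagan, Moran, Naor, and Yogev (2021) showed that a uniform law of large numbers holds exactly for the families of finite Littlestone dimension. With deletions the sampler has to revise its sample, and we ask how much revision is needed. Over $T$ updates, we show that every family of finite VC dimension obeys a uniform law with relative error $\eps$ at an amortized cost of $O(1/\eps+\log T)$ changes per update, whatever its dimension.

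Our main result is a computationally efficient law of this kind for the cuts and the spectrum of a graph. We give a fully dynamic algorithm that maintains a $(1\pm\eps)$-spectral sparsifier with $\tilde O(n/\eps^2)$ edges in $\tilde O(1/\eps^2)$ \emph{worst-case} update time, against an \emph{adaptive} adversary who sees its entire state. This settles a problem left open by the work of Bernstein et al.\ (2022). Their adaptive algorithms lose at least a logarithmic factor in the approximation at polylogarithmic update time, even for cuts and even with amortization.
\end{abstract}

\section{Introduction}

Many algorithms keep a small random sample of their input and compute on the sample alone. When the input evolves, their output may influence its future: a routing algorithm, for example, sends traffic along the sampled links of a network, and these are then the links that become saturated and disappear. The population now depends on the sample, and the classical laws of large numbers no longer apply.

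Ben-Eliezer and Yogev \cite{BY20} introduced a model of this feedback in which the population only grows. Alon et al.\ \cite{ABD21} characterized uniform convergence in that model and asked for its algorithmic consequences. A natural place to look for them is the theory of dynamic algorithms, where handling adaptive inputs is a central problem. There, however, items are also \emph{deleted}, and an adversary who deletes the sampled items defeats every sampler whose decisions are final. In this work we prove laws of large numbers that survive deletions, and use them to maintain accurate graph sparsifiers against adaptive adversaries.

\subsection{The Dynamic Sampling Model}

Fix a domain $X$ and a sampling rate $p\in(0,1]$. A sampler and an adversary play for at most $T$ rounds, starting from an empty population $P$. In each round:
\begin{itemize}
\item The adversary inserts into $P$ a new item, labelled by a point of $X$, or deletes an item of $P$.
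\item The sampler updates its sample $S\subseteq P$. It may add or remove any items of $P$.
\item The sampler's entire state, including all random bits drawn so far, is shown to the adversary.
\end{itemize}
We call such an adversary \emph{adaptive}, in contrast with an \emph{oblivious} one, who fixes all updates in advance. The sampler has \emph{amortized recourse} $r$ if for every $t$ it makes at most $rt$ changes to $S$ in the first $t$ rounds.

\paragraph{Uniform Laws of Large Numbers.}
Let $\E$ be a family of subsets of $X$. For $E\in\E$, write $P\cap E$ for the items whose labels lie in $E$. The sample is an \emph{$(\eps,b)$-approximation} if
\begin{equation}\label{eq:approx}
(\forall E\in\E):\qquad \bigl|\,|S\cap E|-p|P\cap E|\,\bigr|\le \eps\, p|P\cap E|+b .
\end{equation}
This is a relative approximation in the sense of \cite{HS11}: small sub-populations must be represented accurately too. The small sets are the source of the difficulty. About $b/\eps$ deletions can destroy the sample of such a set, and redrawing all of $S$ that often is too expensive.

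\begin{question*}[Main Question]
Can a sampler keep a representative sample against an adaptive adversary who inserts and deletes items, while making few changes, and spending little time, per update?
\end{question*}

\paragraph{The Story for Graphs.}
The best-known instance of this question concerns the edges of a graph. For a graph $G$ on $n$ vertices with edge weights $c_{uv}$ and Laplacian $L_G$, write
\[
G(x)=x^{\top}L_Gx=\sum_{uv\in G}c_{uv}(x_u-x_v)^2 .
\]
A reweighted subgraph $H$ of $G$ is a \emph{$(1\pm\eps)$-spectral sparsifier} if $|H(x)-G(x)|\le\eps\, G(x)$ for all $x\in\R^n$. In particular, $H$ preserves every cut. Sparsifiers with $\tilde O(n/\eps^2)$ edges can be found by sampling \cite{BK96,ST04}, and against an oblivious adversary they can be maintained in $\mathrm{poly}(\log n,1/\eps)$ amortized time per update \cite{ADK16}. The known adaptive algorithms of comparable speed give only polylogarithmic approximations \cite{BBG22,MPS25}. We show that this loss is unnecessary.

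\section{Main Results}

Throughout, $n,T\ge2$, $\eps,\delta\in(0,1/2)$, and $\log$ is to base $2$.

\subsection{Dynamic Laws of Large Numbers}

We first set running time aside.

\begin{definition}[Dynamic ULLN]
A family $\E$ satisfies a \emph{dynamic uniform law of large numbers} if for all fixed $p,\eps,\delta$ and every $T$, some sampler maintains an $(\eps,b)$-approximation in all rounds with probability at least $1-\delta$ against every adaptive adversary, where both $b$ and the amortized recourse are polylogarithmic in $T$.
\end{definition}

\begin{theorem}[Qualitative Characterization]\label{thm:qual}
A family satisfies a dynamic ULLN if and only if its VC dimension is finite.
\end{theorem}

Thus a small amount of recourse both handles deletions and removes the need for a finite Littlestone dimension. In the quantitative version, the recourse does not depend on the dimension at all.

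\begin{theorem}[Quantitative Bounds]\label{thm:general}
For every rate $p$ and every $d\ge1$ there are samplers that, against any adaptive adversary and with probability at least $1-\delta$, maintain an $(\eps,b)$-approximation in all rounds with the following parameters.
\begin{enumerate}
\item If $\E$ has Littlestone dimension $d$, then $b=O\bigl((d\log T+\log\frac1\delta)/\eps\bigr)$ and the amortized recourse is $O(1/\eps)$.
\item If $\E$ has VC dimension $d$, then $b=O\bigl((d\log T+\log\frac1\delta)\log T/\eps\bigr)$ and the amortized recourse is $O(1/\eps+\log T)$.
\end{enumerate}
\end{theorem}

These samplers look for a set that violates \eqref{eq:approx} and redraw the sample inside it. For the exponentially many cuts of a graph we cannot afford such a search. The next theorem shows that it is enough to watch the degrees.

\subsection{An Efficient Law for Graphs}

Let the population be the edge set of a simple graph $G$. To \emph{refresh} a vertex $v$ means to discard the sampled edges at $v$, and then to sample each current edge at $v$ independently with probability $p$.

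\begin{center}
\fbox{\parbox{.92\textwidth}{
\textbf{The Refresh Sampler.} After an edge is inserted or deleted:
\begin{enumerate}
\item Refresh one of its endpoints.
\item Refresh a vertex $v$ that maximizes $|\deg_S(v)-p\deg_G(v)|$.
\end{enumerate}}}
\end{center}

\begin{theorem}[Dynamic Law for Graphs]\label{thm:refresh}
Suppose an adaptive adversary makes at most $T$ updates to an initially empty simple graph $G$ on $n$ vertices, keeping all degrees at most $\Delta$. Let
\[
K=10^6\eps^{-2}\log^3(nT/\delta),\qquad p=\min\{1,K/\Delta\}.
\]
With probability at least $1-\delta$, the following holds in every round. The refresh sampler takes time $O(K\log n)$, all degrees in $S$ are at most $2K$, and, in operator norm,
\[
\bigl\|p^{-1}L_S-L_G\bigr\|\le\eps\Delta .
\]
\end{theorem}

\subsection{Dynamic Sparsification}

Our main theorem turns this additive guarantee into a multiplicative one, for arbitrary graphs.

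\begin{theorem}[Adaptive Spectral Sparsifiers]\label{thm:main}
There is a randomized algorithm with the following guarantee. Let $G$ be an initially empty graph on $n$ vertices that undergoes at most $T$ insertions and deletions of edges with weights in $\{1,\dots,U\}$. The updates are chosen by an adaptive adversary who sees the algorithm's entire state. Let $\Lambda=\log(nTU/\delta)$. The algorithm explicitly maintains a reweighted subgraph $H$ of $G$ such that, with probability at least $1-\delta$, in every round:
\begin{enumerate}
\item $H$ is a $(1\pm\eps)$-spectral sparsifier of $G$;
\item $H$ has at most $n\,\eps^{-2}\Lambda^{O(1)}$ edges; and
\item the update takes time $\eps^{-2}\Lambda^{O(1)}$, and so changes at most that many edges of $H$.
\end{enumerate}
\end{theorem}

For $\eps\ge1/\sqrt n$ the size is optimal up to the factor $\Lambda^{O(1)}$, even for static cut sparsifiers \cite{CKST19}. The table compares algorithms that maintain $\tilde O(n)$ edges, for constant $\eps$ and polynomially bounded $T$ and $U$.

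\begin{center}
\begin{tabular}{llll}
\hline
 & Adversary & Approximation & Update time\\
\hline
\cite{ADK16} & oblivious & $1\pm\eps$, spectral & polylog, amortized\\
\cite{ADK16} & oblivious & $1\pm\eps$, cuts & polylog, worst-case\\
\cite{BBG22} & adaptive & $O(k)$, cuts & $\tilde O(n^{1/k})$, amortized\\
\cite{BBG22} & adaptive & polylog, spectral & polylog, amortized\\
\cite{MPS25} & adaptive & polylog, spectral & polylog, worst-case\\
Theorem~\ref{thm:main} & adaptive & $1\pm\eps$, spectral & polylog, worst-case\\
\hline
\end{tabular}
\end{center}

For accuracy $1\pm\eps$ against an adaptive adversary, we know of no earlier method that improves on drawing a new sparsifier after each update, which takes time $\Omega(n)$.

\subsection{Applications and Extensions}

\paragraph{Composition.}
Any dynamic algorithm can be run on $H$ in place of $G$. Its outputs may be used to choose future updates, and $H$ remains a sparsifier.

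\paragraph{Unbounded Horizons.}
A sum of sparsifiers is a sparsifier of the sum. So we may start a new instance every $n^2$ rounds, send all insertions to it, and move one edge per round into it from the previous instance. Each instance sees $O(n^2)$ updates. Hence, in an update sequence of any length, the conclusions of Theorem~\ref{thm:main} hold in each given round with probability $1-\delta$, with $\Lambda=\log(nU/\delta)$.

\paragraph{Open Questions.}
Our algorithm is Monte Carlo, and the exponent of $\Lambda$ is large; we have not tried to optimize it. We do not obtain a deterministic algorithm, or an efficient analogue for hypergraphs.

\section{Technical Overview}

\paragraph{Paying for Repairs.}
For Theorem~\ref{thm:general}, consider a sequence of violated sets, each of which is redrawn when it is found. Different violations involve different coin flips, so their deviations add up to the deviation of one martingale. Each violation is less likely than the inverse of the number of ways to name it. A union bound therefore shows that the total deviation is at most a constant times the number of deletions.

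\subsection{The Refresh Sampler}

\paragraph{Step 1: Balanced Tests Need No Checking.}
The adversary can force a vertex to be refreshed until it likes the outcome. Still, the sampled edges between two vertex sets $A$ and $B$ depend only on \emph{which} refresh was the last at each vertex of $A\cup B$. This gives the adversary $O((|A|+|B|)\log T)$ bits of control. When $|A|$ and $|B|$ are comparable, that is too little to move the count by $\eps K|A|$.

\paragraph{Step 2: From Balanced Tests to Degrees.}
A degree is the most unbalanced test, and the adversary really can bias it, by refreshing the neighbors of $v$ one at a time. The second refresh is meant to correct this. But it also changes up to order $K$ other degrees while removing an error of at most $\eps K$, so the corrections could conceivably feed on each other.

We show that they do not. A time window of length $O(k)$ refreshes only $O(k)$ vertices, so its effect on any $k$ degrees is a balanced test. Suppose some $k$ vertices have a large average error. Then the maximum error was almost as large throughout the previous $2k$ rounds, and in each of them the sampler refreshed a vertex with such an error. Tracing these errors back gives, at an earlier time, $2k$ vertices with almost the same average error. After $\log T$ doublings we reach the start of the process, where there is no error.

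\paragraph{Step 3: From Degrees to the Spectrum.}
Once the degrees are bounded, very unbalanced pairs $A,B$ span too few edges to affect the spectrum. Step 1 controls all other pairs.

\subsection{From Additive to Multiplicative Error}

On an expander, additive error implies multiplicative error. The usual approach maintains a partition of the edges into expanders, which is delicate in the worst case. We need less, because Theorem~\ref{thm:refresh} applies to any graph of bounded degree. It suffices that the edges given to one sampler have endpoints that are well connected \emph{in the current graph}, possibly through edges given to other samplers.

We therefore never modify an expander after building it. We call a vertex safe if a short random walk from it, in the original expander, is unlikely to use a deleted edge. Edges at unsafe vertices are reassigned. This causes no cascade, since reassigned edges are still available to the walks. The probability of using a deleted edge is subadditive in the set of deleted edges, so batches of deletions can be examined independently and in the background. This gives the worst-case bound.

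\section{Related Work}

\subsection{Adversarial Sampling and Streaming}
Our model extends that of \cite{BY20,ABD21}. From \cite{ABD21} we take the method of covering all tests by rules that can be evaluated online, and applying a martingale bound to each rule. The covers originate in \cite{BPS09}; see \cite{ShT26} for recent progress on them. Importance sampling is known to be robust in insertion-only streams, including for graph sparsification \cite{BHM21}. Under deletions, numerical estimates can be made robust by keeping the algorithm's randomness hidden \cite{BKM22,GLW26}; see the survey \cite{WZ26}. That approach does not apply directly when the sample is itself the output.

\subsection{Dynamic Graph Algorithms}
The closest work is that of Bernstein et al.\ \cite{BBG22}. They reduce the problem to nearly regular expanders, resample all edges at an affected vertex, and identify the attack on degrees described above. Their remedy, \emph{proactive resampling} (see also \cite{BSS22}), repeats each refresh at exponentially spaced times and loses a logarithmic factor. We keep their vertex refreshes and their use of expanders. The greedy second refresh and its analysis are what give accuracy $1\pm\eps$.

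Sparsification through expanders and truncated random walks both go back to \cite{ST04}, and additive sparsifiers were studied in \cite{BST19}. Expander pruning is available with amortized \cite{SW19} and worst-case \cite{MPS25} guarantees. Section~\ref{sec:expanders} is a weaker and simpler substitute, in which, as in \cite{Chu23}, only a subset of the vertices has to stay well connected. Our schedule is a version of the logarithmic method \cite{BS80,OvL81}.

\subsection{Resampling and Cup Games}
Redrawing the variables of a violated constraint is the algorithm of Moser and Tardos \cite{MT10}, and the proof of Theorem~\ref{thm:general} is a martingale form of the counting arguments used to analyze it. Resampling algorithms were studied against adaptive updates in \cite{HMR26}. Always treating the worst vertex is the greedy strategy in cup games \cite{DS87}, where, unlike here, emptying one cup does not fill the others.

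\section{Preliminaries}

We use the standard notions of VC dimension and Littlestone dimension; see \cite{ABD21}. For a matrix $Y$, let $Y(A,B)=\sum_{u\in A,v\in B}Y(u,v)$. For a vector $w$, let $w(A)=\sum_{v\in A}w(v)$. Arithmetic operations and draws of geometric random variables take unit time. Sets are stored in balanced search trees.

A \emph{coin} is a $\{0,1\}$-valued random variable that equals $1$ with probability $p$, conditioned on everything that happened before it was flipped.

\begin{lemma}\label{lem:coins}
Suppose a process flips coins $\xi_1,\xi_2,\dots$, and that $c_i\in[-1,1]$ is determined before $\xi_i$ is flipped. Fix $\lambda\in(0,1]$ and $z>0$. With probability at least $1-e^{-z}$, for all $m$,
\[
\sum_{i\le m}c_i(\xi_i-p)\le\lambda p\sum_{i\le m}|c_i|+\frac z\lambda .
\]
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $e^{\lambda c_i(\xi_i-p)}$ is at most $e^{\lambda^2p|c_i|}$. Hence $\exp\sum_{i\le m}\bigl(\lambda c_i(\xi_i-p)-\lambda^2p|c_i|\bigr)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it ever exceeds $e^z$ with probability at most $e^{-z}$.
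\end{proof}

A \emph{dynamic set} is a deterministic rule that decides whether the $i$th inserted item is a member, given the labels of the first $i$ items.

\begin{lemma}[\cite{BPS09,ABD21}]\label{lem:cover}
If $\E$ has Littlestone dimension $d$, there are at most $(T+1)^d$ dynamic sets such that, on any sequence of at most $T$ insertions, every $E\in\E$ agrees with one of them on all inserted items.
\end{lemma}

We also use static expander decomposition. Loops are allowed, and each adds one to the degree.

\begin{theorem}[\cite{SW19}]\label{thm:SW}
Given a graph with $m$ edges and degrees $w(\cdot)$, and given $\phi\in(0,1)$, a randomized algorithm running in time $O(m\phi^{-1}\log^4m)$ outputs a partition of the vertices that, with probability at least $1/2$, has the following properties. At most $O(\phi m\log^3m)$ edges join different parts. For every part $V'$ and every $A\subseteq V'$, at least $\phi\min\{w(A),w(V'\setminus A)\}$ edges join $A$ to $V'\setminus A$.
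\end{theorem}

\section{General Families}

The \emph{repair sampler} flips a coin for each inserted item to decide whether to sample it. After each update, as long as some $E\in\E$ violates \eqref{eq:approx}, it \emph{repairs} $E$ by flipping new coins for all items of $P\cap E$.

\begin{lemma}\label{lem:repair}
Suppose that $M$ dynamic sets are fixed before the first coin is flipped, and that at all times every $E\in\E$ agrees with one of them on the items inserted so far. Let $b=(4/\eps)\ln(4M/\delta)$. With probability at least $1-\delta$, every round terminates, and at all times the repairs have removed at most $6D/\eps$ items from the sample, where $D$ is the number of deletions so far.
\end{lemma}

\begin{proof}
A \emph{record} of length $m\ge1$ is a sequence $(B_1,\theta_1),\dots,(B_m,\theta_m)$ of dynamic sets from the collection and signs. A record gives every coin a coefficient, as follows. Suppose a coin is about to be flipped for an item, and $i$ repairs have been started so far. Let $j$ be the least index with $i<j\le m$ such that the item belongs to $B_j$. The coin is \emph{assigned} to $j$ and gets coefficient $\theta_j$. If there is no such $j$, its coefficient is $0$.

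Apply Lemma~\ref{lem:coins} to every record, with $\lambda=\eps/2$ and $z=m\ln(4M/\delta)$. The total failure probability is at most $\sum_{m\ge1}(2M)^m(\delta/4M)^m\le\delta$. Assume that no failure occurs.

Let $E_1,\dots,E_m$ be the first $m$ repaired sets, and let $D$ count the deletions before the $m$th repair. Just before the $j$th repair, put $\mu_j=p|P\cap E_j|$ and $a_j=|S\cap E_j|-\mu_j$. Then $|a_j|>\eps\mu_j+b$. Consider the record in which $\theta_j$ is the sign of $a_j$, and $B_j$ agrees with $E_j$ on the items inserted before the $j$th repair.

The coins assigned to $j$ are the current coins of the items in $P\cap E_j$ just before the $j$th repair, together with the last coins of some items deleted earlier. Over all $j$ there are at most $D$ coins of the second kind. Since $z/\lambda=mb/2$, we get
\[
\sum_j|a_j|-D\le\frac\eps2\Bigl(\sum_j\mu_j+D\Bigr)+\frac{mb}2\le\frac12\sum_j|a_j|+\frac{\eps D}2 .
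\]
Thus $\sum_j|a_j|\le3D$. In particular $m\le3D/b$, so every round terminates. The $j$th repair removes at most $\mu_j+|a_j|\le2|a_j|/\eps$ items, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In $t$ rounds the additions to $S$ exceed the removals by at most $t$, so it suffices to count removals. Part 1 then follows from Lemmas~\ref{lem:cover} and~\ref{lem:repair}.

For Part 2, divide the inserted items into groups as in a binary counter. Each new item forms a group of level $0$, and two groups of the same level are merged into one of the next level. After the merges caused by an insertion, discard the samples of the merged groups, and feed the surviving items of the new group to a new repair sampler with failure probability $\delta/T$. From then on this sampler sees only deletions.

Its items are fixed before it flips a coin. By the Sauer--Shelah--Perles lemma, $\E$ has at most $(T+1)^d$ traces on them, and these traces serve as the dynamic sets in Lemma~\ref{lem:repair}. At most $\log T+1$ groups exist at any time, and summing \eqref{eq:approx} over them gives the stated $b$. Each deletion affects one sampler, and each item takes part in at most $\log T$ merges. So there are $O(t/\eps+t\log T)$ removals in $t$ rounds.
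\end{proof}

\section{The Refresh Sampler}

This section proves Theorem~\ref{thm:refresh}. If $p=1$, then $S=G$ and $\Delta\le K$, and the claims are immediate. So assume $p\Delta=K$. Put
\[
\Lambda=\log(nT/\delta),\qquad\gamma=12\sqrt{K\Lambda}.
\]
The choice of $K$ gives $66\gamma\Lambda\le\eps K$. In particular $\gamma\le K$.

Divide each round into two \emph{steps}. An odd step consists of the adversary's update and the first refresh, and an even step consists of the second refresh. Let $r_s$ be the vertex refreshed in step $s$, and let $G_s$ and $S_s$ be the graph and the sample after it. Define
\[
Y_s(u,v)=\one[uv\in S_s]-p\cdot\one[uv\in G_s],\qquad e_s(v)=\sum_uY_s(v,u).
\]
The matrix $Y_s$ is symmetric, $Y_0=0$, and $e_s(v)$ is the error in the degree of $v$. Let $\tau_s(v)$ be the last step, up to and including $s$, that refreshed $v$, or $0$ if there is none.

Step $s$ affects only pairs that contain $r_s$, both in $G$ and in $S$. This has the following consequence for $u\ne v$ and $\tau=\max\{\tau_s(u),\tau_s(v)\}$.
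\begin{itemize}
\item[$(\ast)$] If $uv\in G_s$, then a coin $\xi$ was flipped for $uv$ in step $\tau$, and $Y_s(u,v)=\xi-p$. Otherwise no coin was flipped for $uv$ in step $\tau$, and $Y_s(u,v)=0$.
\end{itemize}

\subsection{A Uniform Law for Probes}

\begin{definition}
A list of vertex--step pairs $(v_1,\sigma_1),\dots,(v_k,\sigma_k)$ is \emph{separated} if $\tau_{\sigma_i}(v_i)\neq\tau_{\sigma_j}(v_j)$ whenever $i\ne j$ and $v_i=v_j$. That is, a vertex is refreshed between any two of its appearances. A \emph{probe} consists of a window of steps $[s,t]$, a vertex set $B$, and a separated list of $k\ge1$ pairs with all $\sigma_i\in[s,t]$. Its \emph{size} is $q=k+|B|+(t-s)$.
\end{definition}

\begin{lemma}\label{lem:probe}
With probability at least $1-\delta$, we have $|e_s(r_s)|\le\gamma$ for all steps $s\ge1$, and every probe satisfies
\begin{equation}\label{eq:probe}
\sum_{i=1}^k\bigl|Y_{\sigma_i}(\{v_i\},B)\bigr|\le\gamma\sqrt{kq}+\frac{\gamma^2q}K\le2\gamma q .
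\end{equation}
\end{lemma}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:coins} to the at most $\Delta$ coins of step $s$, with either sign, $z=16\Lambda$ and $\lambda=\sqrt{z/K}$. This gives $|e_s(r_s)|\le8\sqrt{K\Lambda}$ for all $s$, except with probability $4Te^{-16\Lambda}\le\delta/2$.

For the second claim, we define the \emph{record} of a probe with signs $\theta_1,\dots,\theta_k$. It lists:
\begin{itemize}
\item the numbers $s,t,k,|B|$, the set $B$, and the triples $(v_i,\sigma_i,\theta_i)$;
\item the vertices $r_{s+1},\dots,r_t$; and
\item the values $\tau_s(v)$ for $v\in B\cup\{v_1,\dots,v_k\}$.
\end{itemize}
Separation implies $k\le n+2T$. So a record of size $q$ has at most $8q$ entries, each with at most $n+2T+1\le(nT)^2$ possible values. There are therefore at most $(nT)^{16q}$ records of size $q$.

Fix a record that occurs in at least one run. For each $i$ and each $u\in B\setminus\{v_i\}$, it determines $\tau=\max\{\tau_{\sigma_i}(v_i),\tau_{\sigma_i}(u)\}$. We say that $(i,u)$ \emph{points to} the slot $(\tau,\{v_i,u\})$. Let $c(\tau,\{v,u\})$ be the sum of the signs $\theta_i$ over all pointers to this slot. If a pointer to this slot has $v_i=v$, then $v$ is not refreshed in $(\tau,\sigma_i]$, so $\tau_{\sigma_i}(v)=\tau_\tau(v)$. By separation there is at most one such pointer for each endpoint. Hence $|c|\le2$.

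The function $c$ depends only on the record. In an arbitrary run, give a coin flipped for $uv$ in step $\tau$ the coefficient $c(\tau,\{u,v\})/2$. Apply Lemma~\ref{lem:coins} with $z=16q\Lambda$ and $\lambda=\min\{1,\sqrt{z/(Kk)}\}$. The probability that this fails for some record is at most
\[
\sum_{q\ge1}(nT)^{16q}e^{-16q\Lambda}\le\sum_{q\ge1}(\delta/4)^q\le\delta/2 .
\]

Now take a run without failure and a probe in this run. Use its record, with $\theta_i$ equal to the sign of $Y_{\sigma_i}(\{v_i\},B)$. By $(\ast)$, the left side of \eqref{eq:probe} equals the sum of $c\cdot(\xi-p)$ over the coins $\xi$ that were flipped. Also by $(\ast)$, the sum of $|c|$ over these coins is at most $\sum_i\deg_{G_{\sigma_i}}(v_i)\le k\Delta$. So the left side of \eqref{eq:probe} is at most
\[
\lambda Kk+\frac{2z}\lambda\le3\sqrt{Kkz}+3z\le\gamma\sqrt{kq}+\frac{\gamma^2q}K .
\]
The last inequality in \eqref{eq:probe} holds because $k\le q$ and $\gamma\le K$.
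\end{proof}

For the rest of the section we assume the conclusion of Lemma~\ref{lem:probe}. The remaining argument is deterministic.

\subsection{Bounding the Degrees}

\begin{lemma}\label{lem:drift}
Let $(v_i,\sigma'_i)_{i\le k}$ be separated, and let $s\le\sigma_i\le\sigma'_i\le t$, where $v_i$ is not refreshed in $(\sigma_i,\sigma'_i]$. Then
\[
\sum_{i=1}^k\bigl|e_{\sigma'_i}(v_i)-e_{\sigma_i}(v_i)\bigr|\le4\gamma\bigl(k+2(t-s)\bigr).
\]
\end{lemma}
\begin{proof}
Let $B=\{r_{s+1},\dots,r_t\}$. For $u\notin B$, the entry $Y(v_i,u)$ is the same after steps $\sigma_i$ and $\sigma'_i$. So the $i$th difference equals $Y_{\sigma'_i}(\{v_i\},B)-Y_{\sigma_i}(\{v_i\},B)$. The list $(v_i,\sigma_i)_{i\le k}$ is separated too, because $\tau_{\sigma_i}(v_i)=\tau_{\sigma'_i}(v_i)$. Apply \eqref{eq:probe} to both lists, noting that $q\le k+2(t-s)$.
\end{proof}

\begin{lemma}\label{lem:degrees}
For every step $t$ we have $\|e_t\|_\infty\le58\gamma\Lambda$.
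\end{lemma}
\begin{proof}
For an integer $k\ge1$, define
\[
a(k)=\frac1k\,\max_t\,\max_{|A|\le k}\,\sum_{v\in A}|e_t(v)| .
\]
We have to bound $a(1)$. Fix $k$, let $t$ and $A$ attain the maximum, and put $s=\max\{0,t-4k\}$.

\emph{The maximum error is large throughout the window.} Fix $\sigma\in[s,t]$. For $v\in A$ put $\sigma_v=\max\{\sigma,\tau_t(v)\}$. Either $\sigma_v=\sigma$, or $v$ is refreshed in step $\sigma_v$. In both cases $|e_{\sigma_v}(v)|\le\|e_\sigma\|_\infty+\gamma$. Lemma~\ref{lem:drift} gives $\sum_{v\in A}|e_t(v)-e_{\sigma_v}(v)|\le36\gamma k$. Hence
\begin{equation}\label{eq:window}
\|e_\sigma\|_\infty\ge a(k)-37\gamma\qquad\text{for all }\sigma\in[s,t].
\end{equation}
If $s=0$, taking $\sigma=0$ shows that $a(k)\le37\gamma$. This is always the case when $k\ge T/2$.

\emph{Tracing the errors back.} Suppose $s>0$. Then $(s,t]$ contains exactly $2k$ even steps $j$. For each of them, the greedy choice of $r_j$ and \eqref{eq:window} give
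\[
|e_{j-1}(r_j)|=\|e_{j-1}\|_\infty\ge a(k)-37\gamma .
\]
The pairs $(r_j,j-1)$ are separated, since $r_j$ is refreshed in step $j$. Put $\sigma_j=\max\{s,\tau_{j-1}(r_j)\}$. Lemma~\ref{lem:drift} gives
\[
\sum_j|e_{\sigma_j}(r_j)|\ge2k\bigl(a(k)-37\gamma\bigr)-40\gamma k .
\]
A term with $\sigma_j>s$ is at most $\gamma$. If $\sigma_j=s$, then step $j$ is the first refresh of $r_j$ in $(s,t]$. So the terms with $\sigma_j=s$ involve at most $2k$ vertices, all distinct, at the single step $s$. Their sum is at most $2k\cdot a(2k)$. Dividing by $2k$, we obtain
\[
a(k)\le a(2k)+58\gamma .
\]
This inequality also holds when $s=0$. Applying it for $k=1,2,4,\dots$ until $k\ge T/2$ gives $a(1)\le58\gamma\log T+37\gamma\le58\gamma\Lambda$.
\end{proof}

In particular, after every step all degrees in $S$ are at most $K+58\gamma\Lambda\le2K$.

\subsection{Proof of Theorem~\ref{thm:refresh}}

Fix a step $t$ and write $Y=Y_t$. We claim that for all vertex sets $A$ and $B$,
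\begin{equation}\label{eq:disc}
|Y(A,B)|\le4\gamma\sqrt{|A||B|}.
\end{equation}
By symmetry we may assume $1\le|A|\le|B|$. The probe with window $[t,t]$, set $B$ and list $(v,t)_{v\in A}$ gives
\[
|Y(A,B)|\le\gamma\sqrt{2|A||B|}+2\gamma^2|B|/K .
\]
The degree bounds give $|Y(A,B)|\le2K|A|$, since $Y(A,B)$ is a difference of two numbers in $[0,2K|A|]$. Now \eqref{eq:disc} follows from the inequality $\min\{\alpha+\beta,\beta'\}\le\alpha+\sqrt{\beta\beta'}$ for nonnegative numbers.

The passage from \eqref{eq:disc} to the operator norm is standard \cite{BN04,BL06}; we include it for completeness. For a nonnegative vector $x$ with sorted coordinates $x_{(1)}\ge\dots\ge x_{(n)}$,
\[
\int_0^\infty\sqrt{|\{v:x_v>y\}|}\,dy=\sum_ix_{(i)}\bigl(\sqrt i-\sqrt{i-1}\bigr)\le\|x\|_2\sqrt{1+\ln n}.
\]
Write a general vector as $x=x^+-x^-$, and write each part as the integral of the indicators of its level sets. Then \eqref{eq:disc} gives
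\[
|x^\top Yx|\le4\gamma(1+\ln n)\bigl(\|x^+\|_2+\|x^-\|_2\bigr)^2\le8\gamma\Lambda\|x\|_2^2 .
\]
Since $L_S-pL_G=\diag(e_t)-Y$, Lemma~\ref{lem:degrees} yields $\|L_S-pL_G\|\le66\gamma\Lambda\le\eps K$. Dividing by $p$ gives the required bound.

For the running time, store each adjacency list in a search tree that supports access by rank, and store the nonzero errors in a priority queue. A refresh removes at most $2K$ sampled edges. It finds the at most $2K$ new ones by making geometrically distributed jumps through the adjacency list. So a round changes $O(K)$ errors and takes time $O(K\log n)$. Isolated vertices need no storage, so initialization takes constant time. \qed

\section{Expanders under Deletions}\label{sec:expanders}

In this section and the next, $\Lambda=\log(nT/\delta)$. Put $\phi=c_0/\Lambda^3$ for a sufficiently small constant $c_0>0$, and put $g=\phi^2/4$.

\begin{definition}
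A \emph{piece} is a simple graph $Q$ on a vertex set $V_Q\subseteq[n]$, together with an integer $\Delta_Q\ge1$ and vertex weights $w=w_Q$, such that $\deg_Q(v)+\Delta_Q\le w(v)\le2n$ for all $v\in V_Q$, and
\begin{equation}\label{eq:gap}
Q(x)\ge g\cdot\min_{c\in\R}\sum_{v\in V_Q}w(v)(x_v-c)^2\qquad\text{for all }x .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:pieces}
In time $m\Lambda^{O(1)}$, and with failure probability at most $\delta/(2T)$, one can partition the $m$ edges of a simple graph on $[n]$ into pieces such that $\sum_Qw_Q(V_Q)/\Delta_Q\le6n\log n$.
\end{lemma}
\begin{proof}
Let $n'$ be the number of non-isolated vertices, and let $\Delta=\lceil m/n'\rceil$. Add $\Delta$ loops at each of these vertices, and let $w$ be the resulting degrees. The new graph has at most $4m$ edges, and $\sum_vw(v)/\Delta\le3n'$. Apply Theorem~\ref{thm:SW}. If it succeeds, at most $m/2$ edges join different parts, and by Cheeger's inequality every part satisfies \eqref{eq:gap} with $2g$ in place of $g$.

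Both conclusions can be tested. The first is a count. For the second, the power method distinguishes a spectral gap of at least $2g$ from a gap below $g$ \cite{KW92}. For any constant $C$, this test takes total time $m\Lambda^{O(1)}$ and errs with probability at most $2^{-C\Lambda}$. We repeat the decomposition, at most $O(\Lambda)$ times, until the tests pass.

Each part that spans an original edge becomes a piece, with its loops removed and with $\Delta_Q=\Delta$. We then recurse on the edges between parts. There are at most $2\log n$ levels, each contributing at most $3n$ to the sum.
\end{proof}

Fix a piece $Q$. Consider the random walk that moves from $v$ along each incident edge with probability $1/(2w(v))$, and otherwise stays at $v$. Its transition matrix is $W=I-\frac12\diag(w)^{-1}L_Q$. It is reversible with respect to $\pi=w/w(V_Q)$, and by \eqref{eq:gap} its nontrivial eigenvalues lie in $[0,1-g/2]$. Since $\pi(v)\ge1/(2n^2)$, there is an integer $\ell=O(\Lambda/g)$, the same for all pieces, such that
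\[
\|W^\ell(v,\cdot)-\pi\|_1\le(1-g/2)^\ell/\sqrt{\pi(v)}\le1/8\qquad\text{for all }v\in V_Q .
\]
For a set $R$ of edges of $Q$, let $h_R(v)$ be the probability that an $\ell$-step walk from $v$ uses an edge of $R$. The walk always takes place in the original graph $Q$, so $h_{R\cup R'}\le h_R+h_{R'}$.

\begin{lemma}[Safe Vertices Remain Well Connected]\label{lem:safe}
Let $A=\{v\in V_Q:h_R(v)\le1/8\}$. For every $x$ there is $c\in\R$ such that
\[
\sum_{v\in A}w(v)(x_v-c)^2\le4\ell^2\cdot(Q\setminus R)(x).
\]
\end{lemma}
\begin{proof}
Let $c$ be a median of $x$ under $\pi$. Fix $v\in A$, and let $v=u_0,u_1,\dots,u_\ell$ be the walk from $v$. The set $\{u:|x_u-x_v|\ge|x_v-c|\}$ has $\pi$-measure at least $1/2$. With probability at least $1/2-1/8-1/8=1/4$, the walk ends in this set and avoids $R$. By Cauchy--Schwarz,
\[
(x_v-c)^2\le4\ell\sum_{i=1}^\ell\Ex_v\Bigl[(x_{u_i}-x_{u_{i-1}})^2\,\one[u_{i-1}u_i\in Q\setminus R]\Bigr].
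\]
Multiply by $w(v)$ and sum over $v\in A$. Then extend the sum on the right to all of $V_Q$. Since $w$ is stationary, each of the $\ell$ summands becomes
\[
\sum_uw(u)\sum_{u':\,uu'\in Q\setminus R}\frac{(x_u-x_{u'})^2}{2w(u)}=(Q\setminus R)(x).\qedhere
\]
\end{proof}

\begin{lemma}[Locating the Damage]\label{lem:locate}
Given $R$ and access to $Q$, one can compute deterministically, in time $|R|\Lambda^{O(1)}$, a set $Z\subseteq V_Q$ such that $w(Z)\le|R|\Lambda^{O(1)}$ and $h_R(v)\le1/(32\Lambda)$ for all $v\notin Z$.
\end{lemma}
\begin{proof}
Let $f(v)=\deg_R(v)/(2w(v))$. Define $F_0=0$ and $F_{i+1}=f+WF_i$. Then $F_i(v)$ is the expected number of steps along $R$ among the first $i$ steps from $v$, so $h_R\le F_\ell$. By stationarity, $\sum_vw(v)F_i(v)=i|R|$.

Put $\eta=1/(32\Lambda\ell)$ and $y_0=0$. Obtain $y_{i+1}$ by rounding each coordinate of $f+Wy_i$ down to a multiple of $\eta$. Since $W$ is stochastic, induction gives $y_i\ge0$ and $F_i-i\eta\le y_i\le F_i$. Nonzero coordinates of $y_i$ are at least $\eta$, so $w(\supp\,y_i)\le\ell|R|/\eta$ for $i\le\ell$. Computing $y_{i+1}$ takes $O(|R|+w(\supp\,y_i))$ search-tree operations. The set $Z=\supp\,y_\ell$ has the required properties.
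\end{proof}

\section{Spectral Sparsifiers}

This section proves Theorem~\ref{thm:main}. Writing the weights in binary expresses $G$ as $\sum_j2^jG_j$, with at most $\log U+1$ unweighted graphs $G_j$. We sparsify each of them separately, dividing $\delta$ among them. So we may assume that $G$ is unweighted and simple. An edge that is deleted and inserted again counts as a new edge.

\subsection{The Algorithm}

Each current edge has exactly one \emph{owner}, which is either a piece containing it or a special \emph{buffer}. Each current edge also carries a \emph{stamp}. To \emph{stamp} an edge means to set its stamp to the current round and to transfer it to the buffer. An inserted edge is stamped, and a deleted edge is withdrawn from its owner. The graph $Q$ of a piece never changes; only the set $O_Q\subseteq Q$ of edges it owns does. We keep a log of the stamps and deletions of each round.

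\paragraph{Blocks.}
A \emph{dyadic interval} is a set of rounds $I=(a,a+L]$, where $L$ is a power of two dividing $a$. Write $I^j=(a+jL,a+(j+1)L]$ for its translates. Each dyadic interval $I$ with $L\ge2$ has a \emph{block}, which is \emph{active} during $I^1\cup\dots\cup I^7$ and is then discarded together with its unfinished tasks. In each round we apply the adversary's update and then advance the following tasks. The work of a task is spread evenly over the rounds allotted to it.

\begin{center}
\fbox{\parbox{.94\textwidth}{
\textbf{The Tasks of Block $I$.}
\begin{enumerate}
\item \emph{Construction}, during $I^1$. Take the edges that were stamped during $I$ and were present at the end of $I$. Partition them into pieces by Lemma~\ref{lem:pieces}.
\item \emph{Inspections}. There is an inspection for $J=I^1$, and for every dyadic $J\subseteq I^2\cup\dots\cup I^7$ with $|J|\le L$. It runs during $J^1$, except that for $|J|=1$ it runs in the round $J$ itself. For each piece $Q$ of the block that has a nonempty set $R$ of edges deleted during $J$, it computes the set $Z$ of Lemma~\ref{lem:locate}, and stamps every surviving edge of $Q$ with an endpoint in $Z$.
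\item \emph{Takeover}, during $I^3$. Scan the edges of the pieces. Transfer each edge that is still present, and whose stamp still lies in $I$, to its piece in this block.
\end{enumerate}}}
\end{center}

\paragraph{The Output.}
When a piece $Q$ is built, split each vertex $v$ into $\lceil\deg_Q(v)/\Delta_Q\rceil\le w(v)/\Delta_Q$ copies, and distribute the edges of $Q$ at $v$ so that each copy gets at most $\Delta_Q$ of them. Then $O_Q$ is a dynamic simple graph on at most $6n\log n$ copies, with degrees at most $\Delta_Q$. Each edge enters and leaves $O_Q$ at most once, so there are at most $n^2$ updates. Run the refresh sampler on it, with accuracy and failure probability
\[
\eps'=\frac{\eps}{28\ell^2\Lambda},\qquad\delta'=\frac{\delta}{2Tn^2}.
\]
All these samplers use the same $K=\eps^{-2}\Lambda^{O(1)}$. Let $S_Q$ be the sample and $p_Q$ its rate. The graph $H$ consists of the buffer, with weight $1$, and of all the samples $S_Q$, with weights $1/p_Q$.

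\subsection{Invariants}

In any round at most seven blocks of each length are active, so at most $7\Lambda$ blocks are active in total.

\begin{lemma}\label{lem:owners}
An edge owned by a piece of block $I$ has its stamp in $I$. A block owns no edges when it is discarded. Every edge in the buffer was stamped within the last eight rounds.
\end{lemma}
\begin{proof}
The first claim holds when the edge is taken over, and a new stamp ends the ownership.

For the second claim, let $I=(a,a+L]$. Its block acquires no edges after round $a+4L$. The dyadic parent of $I$ starts at $a$ or at $a-L$, so the parent's takeover runs within $(a+5L,a+8L]$. That takeover collects every remaining edge whose stamp lies in $I$.

Similarly, an edge stamped in round $t$ is collected by round $t+7$, by the takeover of the interval of length $2$ containing $t$, unless it is deleted or stamped again before then.
\end{proof}

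\begin{lemma}\label{lem:invariant}
Let $Q$ be a piece of an active block, and let $R$ be the set of edges of $Q$ deleted up to round $t$. At the end of round $t$, every endpoint $v$ of an edge in $O_Q$ satisfies $h_R(v)\le1/8$.
\end{lemma}
\begin{proof}
Let $I=(a,a+L]$ be the interval of the block. Since $O_Q$ is nonempty, $t>a+3L$. Call an interval $J$ \emph{finished} if it has an inspection in this block whose allotted rounds are over. The edges of $R$ were deleted during $(a+L,t]$. The finished intervals cover this range, because $I^1$ and all singletons in $(a+2L,t]$ are finished.

Consider the maximal finished intervals. At most seven have length $L$. If $J$ is maximal and shorter, its dyadic parent has an inspection but is unfinished, which forces $J\subseteq(t-4|J|,t]$. So there are at most four maximal intervals of each shorter length, and at most $4\log T+7\le4\Lambda$ in total.

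Let $e\in O_Q$ be incident to $v$. All inspections of the block run after $I$. If a finished inspection had put $v$ into its set $Z$ for $Q$, it would have given $e$ a stamp later than $I$. Stamps never decrease, so this would contradict Lemma~\ref{lem:owners}. By Lemma~\ref{lem:locate} and subadditivity, $h_R(v)\le4\Lambda/(32\Lambda)=1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Failure Probability.}
At most $T$ blocks are built, each with at most $n^2$ pieces. The input of a construction is fixed before its random bits are drawn, so Lemma~\ref{lem:pieces} applies whatever the adversary does. For a given refresh sampler, the adversary and the rest of the algorithm together form an adaptive adversary. So Theorem~\ref{thm:refresh} applies, conditioned on the history up to the sampler's creation. With probability at least $1-\delta$, no construction and no sampler fails. We assume this from now on.

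\paragraph{Approximation.}
Fix the end of a round and a vector $x\in\R^n$. Let $Q$ be a piece of an active block, let $R$ be its set of deleted edges, and take $c$ from Lemma~\ref{lem:safe}. Define a vector $y$ on the split vertices. It equals $x_v-c$ on the copies of each endpoint $v$ of an edge in $O_Q$, and $0$ elsewhere. Then $x$ and $y$ have the same difference across every edge of $O_Q$. Theorem~\ref{thm:refresh}, Lemma~\ref{lem:invariant} and Lemma~\ref{lem:safe} give, in this order,
\[
\bigl|p_Q^{-1}S_Q(x)-O_Q(x)\bigr|\le\eps'\Delta_Q\|y\|_2^2\le\eps'\!\!\sum_{v:\,h_R(v)\le1/8}\!\!w(v)(x_v-c)^2\le4\eps'\ell^2\,(Q\setminus R)(x).
\]
Within one block, the graphs $Q\setminus R$ are edge-disjoint subgraphs of the current graph $G$. By Lemma~\ref{lem:owners}, the buffer and the sets $O_Q$ of the active blocks partition $G$. Summing over the at most $7\Lambda$ active blocks,
\[
|H(x)-G(x)|\le7\Lambda\cdot4\eps'\ell^2\,G(x)=\eps\,G(x).
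\]

\paragraph{Update Time.}
For the moment, count a transfer of an edge as a single operation. By Lemma~\ref{lem:locate}, an inspection of $J$ takes $|J|\Lambda^{O(1)}$ operations, including its stamps. This bound does not depend on the size of the block, and only the adversary's deletions contribute to it. Each active block runs at most one inspection of each length at a time. So inspections take $\Lambda^{O(1)}$ operations per round, and at most $\rho=\Lambda^{O(1)}$ edges are stamped per round.

It follows that a block of length $L$ has at most $\rho L$ edges. Its construction and its takeover therefore take $\Lambda^{O(1)}$ operations per round. Finally, each transfer or deletion causes at most two sampler updates, each of which takes time $\eps^{-2}\Lambda^{O(1)}$. This proves the worst-case bound.

\paragraph{Size.}
The buffer holds at most $8\rho$ edges. By Lemma~\ref{lem:pieces}, the pieces of one block have at most $6n\log n$ split vertices in total, and each of them has degree at most $2K$ in its sample. Hence $H$ has at most $8\rho+42K\Lambda n\log n=n\,\eps^{-2}\Lambda^{O(1)}$ edges. \qed

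\section{A Lower Bound}

It remains to complete the characterization for general families.

\begin{proof}[Proof of Theorem~\ref{thm:qual}]
A finite VC dimension suffices by Theorem~\ref{thm:general}. Conversely, take $p=1/2$ and $\eps=1/4$, and let the adversary insert $k\le T$ points shattered by $\E$. Whatever the sample is, one of $S$ and $P\setminus S$ has $k'\ge k/2$ items, and it equals $P\cap E$ for some $E\in\E$. For this set, \eqref{eq:approx} reads $k'/2\le k'/8+b$. Hence $b\ge3k/16$, regardless of the recourse. If the VC dimension is infinite we may take $k=T$, so no dynamic ULLN holds.
\end{proof}

\end{document}
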